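\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Exp}{\operatorname{Exp}_\alpha}
\newcommand{\Log}{\operatorname{Log}_\alpha}
\newcommand{\R}{\mathbb R}
\newcommand{\Res}{\mathcal R}
\newcommand{\spn}{\operatorname{span}}

\title{Unmixing random $\alpha$-mixtures of densities from finitely many draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study random mixtures of $m$ unknown densities combined by a power mean of order $\alpha$, a scale that contains linear mixtures ($\alpha=1$) and Bayes Hilbert mixtures ($\alpha=0$). The law of the proportions is unrestricted, and each mixed density is seen only through $N$ independent draws. We determine for which $\alpha$ a fixed $N$ suffices. If $\alpha$ is a positive rational with numerator smaller than $m$, no $N$ identifies the vertices in general. For every other real $\alpha$, $2m-1$ draws identify the model, $2m$ draws single it out among all random probability measures, and both numbers are sharp. The exceptional values come from the Cauchy identity for Jack polynomials. With ilr-normal proportions and $2m$ draws from each of $n$ densities, the vertices can be estimated at the minimax rate of ordinary density estimation, and $\alpha$ itself at rate $n^{-1/2}$.
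\end{abstract}

\section{Introduction}

When the units of a study are populations, each unit is naturally described by a density. One often hopes that these densities are blends of a few pure ones, called vertices, in proportions that vary from unit to unit. Recovering the vertices meets two obstacles. Densities can be blended in many ways, and the right one is rarely known. Moreover, a density is seldom observed: the data are draws from it, sometimes only a few.

In this work, we show that the two obstacles are linked. The mixing rule decides whether a bounded number of draws per unit can reveal the vertices, and we find exactly which power means allow it. For all of them, the same draws also reveal the rule.

Our starting point is the work of Patan\`e, Greven and Menafoglio \cite{PGM}, who introduced random mixtures in the Bayes Hilbert space \cite{BEP}. For fully observed densities, they prove uniqueness of a minimal representation under a tightness condition and a probabilistic pure pixel assumption, and they fit a model with ilr-normal proportions. Their simulations show that unmixing deteriorates under the wrong mixing rule. They close by asking which member of the family of $\alpha$-mixtures \cite{Amari,AES} best represents a given random mixture. They also note that the literature on this family offers no nonparametric tool for estimating vertices and proportions.

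Sparsely sampled densities have been studied under other assumptions. Qiu, Dai and Zhu \cite{QDZ} learn an exponential family from a densely sampled subset of the units. Steyer and Greven \cite{SG} dispense with that subset by postulating a Gaussian law in the Bayes Hilbert space. For linear mixtures, identifiability from a fixed number of draws is available for Dirichlet proportions \cite{Do}. In latent variable models with finitely many binary responses, leaving the latent law unrestricted destroys identifiability \cite{CX}.

The closest results concern grouped samples. Vandermeulen and Scott \cite{VS} prove that a random probability measure with $m$ possible values is identified by $2m-1$ draws and determined by $2m$, and that these numbers are optimal; see also \cite{RSS}. Newman \cite{Newman} extends determination to general mixing laws, notably over exponential families. The case $\alpha=0$ below belongs to this line of work. So does our passage from completeness to identifiability, which also echoes \cite{CF,HS}. The main new ingredient is a completeness theorem for products of powers along an arbitrary continuous curve. It gives the thresholds $2m-1$ and $2m$ for a whole simplex of possible values, in every geometry outside an explicit set of rationals. Its infinitesimal version gives optimal rates when the geometry is unknown.

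Section~\ref{sec:back} fixes notation and Section~\ref{sec:model} defines the model. Section~\ref{sec:id} contains the identifiability results and Section~\ref{sec:ml} the estimation results. Proofs are in the appendices.

\section{Theoretical background}\label{sec:back}

\subsection{Bayes Hilbert space}
Let $I=[0,1]$. The space $B^2(I)$ consists of positive functions with square-integrable logarithm, identified when they are proportional. Its operations $\oplus$ and $\odot$ are product and power, and $\operatorname{clr}h=\log h-\int_I\log h$ maps it isometrically onto $L^2_0(I)$. Below, a \emph{density} is a continuous, strictly positive probability density on $I$. We write $S^m$ for the closed simplex of $m$ proportions, $\psi$ for the isometric log-ratio (ilr) transformation, and $d=m-1$.

\subsection{Power mean mixtures}\label{sec:power}
For $\alpha\in\R$, let $\Log u=(u^\alpha-1)/\alpha$ and $\Exp y=(1+\alpha y)^{1/\alpha}$, which are read as $\log u$ and $e^y$ at $\alpha=0$. They satisfy
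\begin{equation}\label{add}
\Exp(y+z)=\Exp(y)\,\Exp\Big(\frac{z}{1+\alpha y}\Big).
\end{equation}
The \emph{$\alpha$-mixture} of densities $h_1,\dots,h_m$ with proportions $p\in S^m$ is the density
\[
g_p\ \propto\ \Exp\Big(\sum_j p_j\Log h_j\Big).
\]
For $\alpha\ne0$ it is proportional to $(\sum_jp_jh_j^\alpha)^{1/\alpha}$, and for $\alpha=0$ it is $\bigoplus_jp_j\odot h_j$. The vertices $h_j$ are \emph{$\alpha$-independent} if the $h_j^\alpha$ are linearly independent or, for $\alpha=0$, if the $h_j$ are affinely independent in $B^2(I)$.

Replacing $h_j$ by $c_jh_j$, and $p$ by the normalisation of $(p_jc_j^{-\alpha})_j$, leaves $g_p$ unchanged. This change of proportions is a translation in ilr coordinates. Choose the representatives with $h_j(0)=1$, and let $\theta\in\R^d$ collect the first $d$ of the corresponding proportions. Then
\begin{equation}\label{can}
g_p=\frac{h_m\,k_\theta}{Z(\theta)},\qquad k_\theta=\Exp(\theta\cdot t),\qquad t_j=\Log(h_j/h_m),\quad j\le d,
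\end{equation}
where $Z$ is a normalising constant. We have $t(0)=0$ and $w_\theta:=1+\alpha\,\theta\cdot t=k_\theta^\alpha>0$. The vertices are $\alpha$-independent exactly when $t_1,\dots,t_d$ are linearly independent, and then $p\mapsto g_p$ is injective.

\section{Random $\alpha$-mixtures}\label{sec:model}

\begin{definition}
A \emph{random $\alpha$-mixture} of $m\ge2$ vertices is $G=g_{\boldsymbol p}$, where the vertices are $\alpha$-independent and $\boldsymbol p$ has an arbitrary law $D$ on $S^m$. Following \cite{PGM}, it satisfies the \emph{probabilistic pure pixel} (3P) assumption if every vertex lies in the support of $G$. It is \emph{regular} if, in addition, the support of $D$ has non-empty interior in $S^m$.
\end{definition}

Mixtures with ilr-normal proportions are regular. Let $P$ be the law of $G$, regarded as a random probability measure on $I$. A unit consists of $N$ conditionally independent draws from $G$, so its law is
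\[
P_N=\int g^{\otimes N}\,P(dg).
\]
Observing many units reveals $P_N$ and nothing more. For $\alpha=1$, $P_N$ depends on $D$ only through its moments up to order $N$. For $\alpha=0$, it involves the Laplace transform of a reweighting of $D$. The next section settles the whole scale.

\section{Identifiability from finitely many draws}\label{sec:id}

Call $\alpha$ \emph{resonant} for $m$ vertices if it belongs to
\[
\Res_m=\{\,b/a:\ a,b\text{ integers},\ a\ge1,\ 1\le b\le m-1\,\}.
\]

\begin{theorem}[Dichotomy]\label{main}
Let $m\ge2$ and $\alpha\in\R$.
\begin{enumerate}[(a)]
\item Let $\alpha\notin\Res_m$, and let $P$ be the law of any random $\alpha$-mixture of $m$ vertices.
\begin{enumerate}[(i)]
\item If $Q$ is the law of a random $\alpha'$-mixture of $m'\le m$ vertices with $\alpha'\notin\Res_{m'}$, then $Q_{2m-1}=P_{2m-1}$ implies $Q=P$.
\item If $Q$ is the law of any random probability measure on $I$, then $Q_{2m}=P_{2m}$ implies $Q=P$.
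\end{enumerate}
For each such $\alpha$, neither number can be lowered, even under 3P and with $\alpha'=\alpha$.
\item Let $\alpha\in\Res_m$. There is a regular random $\alpha$-mixture of $m$ vertices such that, for every $N$, another regular random $\alpha$-mixture of $m$ vertices has the same $P_N$ and a different set of vertices. If $1/\alpha$ is an integer, every regular random $\alpha$-mixture has this property.
\end{enumerate}
\end{theorem}

Thus Bayes Hilbert and harmonic mixtures are always identified from $2m-1$ draws, and so are mixtures of any negative or irrational order. Regular linear and Hellinger ($\alpha=1/2$) mixtures are never identified from finitely many. For $\alpha=2$, three draws suffice with two vertices, while no number suffices in general with three.

The law of $G$ in turn determines its representation.

\begin{proposition}\label{rep}
Suppose that two random mixtures have the same law. If both are regular, they have the same order $\alpha$. If they have the same order and both satisfy 3P, then their vertices and laws of proportions coincide up to relabelling.
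\end{proposition}

\begin{corollary}\label{cor}
Let $\alpha\notin\Res_m$. Among 3P mixtures of order $\alpha$ with at most $m$ vertices, $P_{2m-1}$ determines the vertices and $D$. For a regular mixture, $P_{2m}$ determines $\alpha$, $m$, the vertices and $D$ among regular mixtures of all orders and sizes.
\end{corollary}

\begin{remark}[Origin of the resonances]
If $\alpha=b/a$ with $b\le m-1$, the $\alpha$-th powers of the vertices can span the polynomials of degree at most $m-1$. A simplex of such mixtures can contain an arc of the densities proportional to $(1+sx)^a$, whose $N$-fold products span only a finite-dimensional space. Theorem~\ref{main} says that there is no other exceptional order, however rough the vertices are.
\end{remark}

\begin{remark}[Fully observed densities]
In \cite{PGM} one observes $\widetilde G=G\oplus\epsilon$, with independent centred Gaussian noise of unknown covariance $\Gamma$. Since $G$ is bounded in $B^2(I)$, we have $\log\mathbb Ee^{r\langle v,\widetilde G\rangle}=r^2\langle v,\Gamma v\rangle/2+O(|r|)$. This determines $\Gamma$, and dividing characteristic functionals then determines the law of $G$. In that setting Proposition~\ref{rep} therefore identifies every order $\alpha$ of a regular mixture, resonant or not.
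\end{remark}

\section{Unmixing via maximum likelihood}\label{sec:ml}

As in \cite{PGM}, we now take $\psi(\boldsymbol p)\sim\mathcal N_d(\mu,\Sigma)$ with $\Sigma$ positive definite. By Section~\ref{sec:power}, this assumption does not depend on the representatives of the vertices. We attach the proportions to $e^{\ell_j}$, where $\ell_j=\operatorname{clr}h_j$. The parameter is $\omega=(\alpha,\ell,\mu,\Sigma)$, and $f_\omega$ denotes the density of $P_N$. The norms $\|\omega\|_2$ and $\|\omega\|_\infty$ use the $L^2$ and the uniform norm on $\ell$, respectively, and Euclidean norms on the other components. Let $\delta(\omega,\omega')$ be the minimum of $\|\omega-\omega'\|_2$ over relabellings of the vertices.

Fix $s\ge1$. Let $\mathcal A$ be a set of parameters with $\alpha$-independent vertices, compact for $\|\cdot\|_\infty$, on which $\ell$ is bounded in the H\"older space $C^s$. Let $\mathcal A_0\subset\mathcal A$ be a compact subset on which $\alpha\notin\Res_m$. Given $n$ independent units $X_1,\dots,X_n\in I^N$, let $\hat\omega$ maximise $\sum_i\log f_\omega(X_i)$ over $\mathcal A$. The search may run over a whole interval of orders, resonant ones included.

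\begin{theorem}[Optimal rates with unknown geometry]\label{rate}
Fix $N\ge2m$. There is a constant $C$, independent of $n$, such that the following hold.
\begin{enumerate}[(a)]
\item $\delta(\omega,\omega')\le C\|f_\omega-f_{\omega'}\|_{L^2(I^N)}$ for all $\omega\in\mathcal A_0$ and $\omega'\in\mathcal A$.
\item $\sup_{\omega\in\mathcal A_0}\mathbb E_\omega\,\delta(\hat\omega,\omega)^2\le Cn^{-2s/(2s+1)}$.
\item A one-step correction $\tilde\alpha$ satisfies $\tilde\alpha-\alpha=O_P(n^{-1/2})$, uniformly over $\mathcal A_0$.
\item If $\mathcal A_0$ contains a ball for the norm that measures $\ell$ in $C^s$, no estimator of the vertices improves on the rate in (b), and no estimator of $\alpha$ improves on the rate in (c).
\end{enumerate}
\end{theorem}

The vertices are thus recovered at the rate available from $n$ direct draws from each of them. This holds although no unit is pure, no single density can be estimated consistently, and the mixing rule is unknown.

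\section*{Conclusion}

A bounded number of draws per density suffices for unmixing exactly when the order of the mixture is not resonant. The Bayes Hilbert geometry is non-resonant for every number of vertices, and the linear geometry for none. This is a statistical distinction between the two that does not depend on their interpretation. In the non-resonant case, the order can be estimated at the parametric rate.

Some questions remain open. The thresholds are sharp over all laws of the proportions, and fewer draws may suffice for ilr-normal ones. When $1/\alpha$ is not an integer, our counterexamples use a law $D$ with a singular part, and we do not know whether this is necessary. The finite-draw theorems do not cover an additional Gaussian perturbation of $G$, and we have not studied how to compute $\hat\omega$.

\appendix
\section{Completeness of products of powers}\label{app:A}

Call $(K,t)$ \emph{admissible of dimension $d\ge0$} if $K\subset\R^d$ is compact, $t$ is a continuous map from a compact interval to $\R^d$, and the following hold: $t$ vanishes at the left endpoint, its coordinates are linearly independent, and $w_\theta=1+\alpha\theta\cdot t>0$ for all $\theta\in K$. We write $k_\theta=\Exp(\theta\cdot t)$ and $\Res_1=\emptyset$. A path is \emph{piecewise analytic} if it is continuous and its domain splits into finitely many closed intervals, the \emph{pieces}, on each of which it extends analytically to a neighbourhood.

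\begin{proposition}[Completeness]\label{complete}
Let $(K,t)$ be admissible of dimension $d$, let $\alpha\notin\Res_{d+1}$, and let $N\ge d$. If a finite signed measure $\nu$ on $K$ satisfies
\begin{equation}\label{ann}
\int\prod_{i=1}^Nk_\theta(x_i)\,\nu(d\theta)=0\qquad\text{for all }x_1,\dots,x_N,
\end{equation}
then $\nu=0$.
\end{proposition}

For $\alpha=0$, this also follows from the fact that the $d$-fold sum of a continuum spanning $\R^d$ has interior points \cite{BJJ}. For other orders there is no such additive structure. We pass instead from the moment curve to analytic curves, and then to continuous ones.

\subsection{The moment curve}
Give the variable $\theta_j$ weight $j$.

\begin{lemma}\label{jack}
Let $\alpha\notin\Res_{d+1}$. In the power series $\prod_{i=1}^d\Exp(\theta_1x_i+\dots+\theta_dx_i^d)$, the coefficients of the monomials of degree $n$ in $x$ span the homogeneous polynomials of weight $n$ in $\theta$.
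\end{lemma}

\noindent\textbf{Proof of Lemma \ref{jack}}: For $\alpha=0$ the series is $\exp(\sum_j\theta_j\sum_ix_i^j)$. The claim follows because the first $d$ power sums in $d$ variables are algebraically independent.

For $\alpha\ne0$, substitute $1+\alpha\sum_j\theta_jx^j=\prod_{j=1}^d(1-y_jx)$. This identifies polynomials of weight $n$ in $\theta$ with symmetric polynomials of degree $n$ in $y$. The series becomes $\prod_{i,j}(1-x_iy_j)^{1/\alpha}$. Write its part of degree $n$ in $x$ as $\sum_{\lambda,\kappa}M_{\lambda\kappa}m_\lambda(x)m_\kappa(y)$, where the $m_\lambda$ are the monomial symmetric polynomials and $\lambda,\kappa$ are partitions of $n$ with at most $d$ parts. We must show that $\det M\ne0$.

For $\alpha<0$, the Cauchy identity for the Jack polynomials $J_\lambda$ of parameter $-\alpha$, in their monic normalisation, reads \cite[Section VI.10]{Mac}
\[
\prod_{i,j}(1-x_iy_j)^{1/\alpha}=\sum_\lambda b_\lambda J_\lambda(x)J_\lambda(y),\qquad
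b_\lambda=\prod_{c\in\lambda}\frac{l(c)+1-\alpha\,a(c)}{l(c)-\alpha\,(a(c)+1)}.
\]
Here $a(c),l(c)\ge0$ are the arm and leg lengths of the cell $c$. The $J_\lambda$ are unitriangular in the $m_\lambda$, so $\det M=\prod_\lambda b_\lambda$. The entries of $M$ are polynomials in $1/\alpha$, so this identity holds for every $\alpha\neq0$ at which no denominator vanishes. Since $l(c)\le d-1$, a numerator or denominator can vanish at $\alpha\ne0$ only if $\alpha\in\Res_{d+1}$. \qed

\medskip
The degeneration of Jack polynomials at negative rational parameters is well known; see \cite{FJMM}.

\subsection{Reduction to piecewise analytic paths}

\begin{lemma}\label{path}
Let $\Omega\subset\R^n$ be open and convex, let $\gamma:I\to\Omega$ be continuous, and let $\Psi$ be real-analytic on $\Omega^N$ and zero on $\gamma(I)^N$. There is a piecewise analytic $\tilde\gamma:I\to\Omega$, with the same starting point and affine hull as $\gamma$, such that $\Psi$ is zero on $\tilde\gamma(I)^N$.
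\end{lemma}

\noindent\textbf{Proof of Lemma \ref{path}}: We use two classical theorems. The ring of germs of real-analytic functions along a compact semianalytic subset of $\R^n$ is Noetherian \cite{Frisch}. A compact semianalytic set is the image of a compact real-analytic manifold under an analytic map \cite[Theorem 0.1]{BM}.

Choose a compact polytope $C$ with $\gamma(I)\subset C\subset\Omega$. The germs along $C$ that vanish on $\gamma(I)$ form a finitely generated ideal. Let $Y\subset C$ be the common zero set of its generators. It is compact and semianalytic, it contains $\gamma(I)$, and every member of the ideal vanishes on it. Applying this to $\Psi$ one variable at a time shows that $\Psi=0$ on $Y^N$. Applying it to affine functions shows that $Y$ lies in the affine hull of $\gamma(I)$.

By the second theorem, $Y$ is a finite union of compact sets, each an analytic image of a connected manifold. Within each of them, any two points are joined by a piecewise analytic path. Since $\gamma(I)$ is connected, the sets that meet it are linked by chains of non-empty intersections. Hence some piecewise analytic path in $Y$ starts at $\gamma(0)$ and visits finitely many points spanning the affine hull of $\gamma(I)$. \qed

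\subsection{Fibres}\label{fibres}
Let $(K,t)$ be admissible and let $J'$ be an initial subinterval. After a linear change of coordinates, write $t=(t',t'')$ and $\theta=(\theta',\theta'')$, where the $r$ coordinates of $t'$ are linearly independent on $J'$ and $t''=0$ on $J'$. On $J'$, the function $k_\theta$ depends only on $\theta'$. Fix $\xi\in K$. For $\theta\in K$ with $\theta'=\xi'$, the rule \eqref{add} gives
\begin{equation}\label{fib}
k_\theta=k_\xi\,\Exp\big((\theta''-\xi'')\cdot\tilde t\,\big),\qquad \tilde t=t''/w_\xi .
\end{equation}
Up to the fixed positive factor $k_\xi$, each fibre is therefore an admissible family of dimension $d-r$. It is piecewise analytic if $t$ is.

\medskip
\noindent\textbf{Proof of Proposition \ref{complete}}: Placing surplus variables at the left endpoint, where $k_\theta=1$, we may take $N=d$. The case $d=0$ is trivial.

\emph{Step 1: analytic $t$.} The determinant $\det(t_j^{(i)})_{1\le i,j\le d}$ is not identically zero, because $1,t_1,\dots,t_d$ are analytic and linearly independent. Choose an interior point $x_0$ where it is non-zero. By \eqref{add},
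\[
k_\theta(x)=k_\theta(x_0)\,\Exp\big(\tilde\theta\cdot(t(x)-t(x_0))\big),\qquad \tilde\theta=\theta/w_\theta(x_0).
\]
The map $\theta\mapsto\tilde\theta$ is injective, with inverse $\theta=\tilde\theta/(1-\alpha\tilde\theta\cdot t(x_0))$. Multiply $\nu$ by $k_\theta(x_0)^d$, pass to $\tilde\theta$, move $x_0$ to the origin, and change coordinates linearly. We may then assume $t_j(x)=x^j+O(x^{d+1})$.

Each factor $\theta_j$ now comes with a power of $x$ of degree at least $j$, with equality only through the leading term of $t_j$. A Taylor coefficient of degree $n$ of $\prod_ik_\theta(x_i)$ therefore equals the corresponding coefficient in Lemma~\ref{jack}, plus terms of weight less than $n$. By \eqref{ann}, all these coefficients have zero integral. Lemma~\ref{jack} and induction on $n$ show that $\nu$ annihilates every polynomial. As $K$ is compact, $\nu=0$.

\emph{Step 2: piecewise analytic $t$.} We use induction on $d$. Discard initial pieces on which $t\equiv0$, and apply Section~\ref{fibres} with $J'$ the first remaining piece, so that $r\ge1$. Fix $x_{r+1},\dots,x_d$ and let $x_1,\dots,x_r$ range over $J'$. By Step 1, the image of $\prod_{i>r}k_\theta(x_i)\,\nu(d\theta)$ under $\theta\mapsto\theta'$ is zero. Disintegrate $\nu$ into signed measures $\nu_{\theta'}$ over the image of $|\nu|$. Using a countable dense set of points and continuity, we find that for almost every $\theta'$,
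\[
\int\prod_{i>r}k_\theta(x_i)\,\nu_{\theta'}(d\theta)=0\qquad\text{for all }x_{r+1},\dots,x_d .
\]
By \eqref{fib} and the induction hypothesis, $\nu_{\theta'}=0$. Hence $\nu=0$.

\emph{Step 3: continuous $t$.} The set $\Omega=\{\tau:1+\alpha\theta\cdot\tau>0\ \text{for all }\theta\in K\}$ is open and convex. The left side of \eqref{ann} is a real-analytic function of $(t(x_1),\dots,t(x_d))\in\Omega^d$. Lemma~\ref{path} replaces $t$ by an admissible piecewise analytic path for which \eqref{ann} still holds, and Step 2 applies. \qed

\section{Proofs of Section \ref{sec:id}}

\textbf{Proof of Theorem \ref{main}(a)}: For $\phi\in C(I)$, write $G(\phi)=\int\phi\,dG$. Let $V_r$ be the span of the products $G(\phi_1)\cdots G(\phi_r)$. These spaces increase with $r$, because $G(1)=1$. The law $P_r$ determines all expectations on $V_r$. By the Stone--Weierstrass theorem, the expectations on $\bigcup_rV_r$ determine $P$.

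The space $V_d$ is dense in $L^2(P)$. Indeed, let $F$ be orthogonal to it, and regard $F$ as a function of $\theta$. By continuity, $\mathbb E[F\prod_{i\le d}G(x_i)]=0$ for all $x_1,\dots,x_d$. By \eqref{can} and Proposition~\ref{complete}, applied to $FZ^{-d}$ times the law of $\theta$, we get $F=0$.

Let $M_\phi$ be multiplication by $G(\phi)$, a bounded operator on both $L^2(P)$ and $L^2(Q)$. It suffices to construct an isometry $U:L^2(P)\to L^2(Q)$ with $U1=1$ and $UM_\phi=M_\phi U$. For then
\[
\mathbb E_P\prod_iG(\phi_i)=\langle M_{\phi_1}\cdots M_{\phi_r}1,1\rangle_P=\langle M_{\phi_1}\cdots M_{\phi_r}1,1\rangle_Q=\mathbb E_Q\prod_iG(\phi_i)
\]
for every $r$.

In case (i), $V_d$ is also dense in $L^2(Q)$. Since $P_{2d}=Q_{2d}$, the identity on $V_d$ extends to a unitary $U$. Since $P_{2d+1}=Q_{2d+1}$, we have $\langle M_\phi F,H\rangle_P=\langle M_\phi UF,UH\rangle_Q$ for $F,H\in V_d$. Hence $U^*M_\phi U=M_\phi$, as required.

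In case (ii), $P_{2d+2}=Q_{2d+2}$, so the identity on $V_{d+1}$ extends to an isometry $U$. For $F\in V_d$ we have $M_\phi F\in V_{d+1}$, and hence $UM_\phi F=M_\phi UF$. By density this holds on all of $L^2(P)$.

For sharpness, we adapt the examples of \cite{VS}. Let $g^s(x)=1+s(2x-1)$, and take equally spaced $0<s_0<\dots<s_L<1$. The product $(g^s)^{\otimes(L-1)}$ is a polynomial of degree $L-1$ in $s$, so
\[
\sum_{i=0}^L(-1)^i\binom Li\,(g^{s_i})^{\otimes(L-1)}=0 .
\]
The two laws with masses $2^{1-L}\binom Li$ on the $g^{s_i}$ with even and with odd $i$ thus agree for $L-1$ draws. For $L=2m-1$ both have $m$ atoms, and for $L=2m$ one of them has $m$ atoms.

It remains to check that any $m$ of these densities are $\alpha$-independent, so that a law with $m$ such atoms is a 3P mixture. For $\alpha\ne0$, the coefficients of $(g^s)^\alpha$ in powers of $2x-1$ are $\binom\alpha js^j$. For $0\le j\le m-1$ the binomial factors are non-zero, because $\alpha\notin\{0,\dots,m-2\}$, and the Vandermonde determinant gives independence. For $\alpha=0$, use the coefficients of $\log g^s$ of orders $1,\dots,m$. \qed

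\medskip
\noindent\textbf{Proof of Theorem \ref{main}(b)}: We use a reweighting device, versions of which appear in \cite{CX}. Let $\mathcal F$ be a finite-dimensional space of continuous functions on a compact set, containing the constants. Let $D_r\to D$ weakly as $r\to0$, and suppose that no non-zero member of $\mathcal F$ vanishes $D$-almost everywhere. The Gram matrix of $\mathcal F$ under $D_r$ converges to an invertible matrix. So for small $r$ there are $F_r\in\mathcal F$, tending to zero, such that $(1+F_r)D_r$ and $D$ have the same integrals on $\mathcal F$. For small $r$, the measure $(1+F_r)D_r$ is a probability with the same support as $D_r$.

First let $\alpha=1/a$ and take any regular mixture. The functions $p\mapsto\prod_{i\le N}g_p(x_i)$ are polynomials of degree $aN$ divided by one fixed positive polynomial. Their span $\mathcal F$ is finite-dimensional, and integrating over the $x_i$ shows that it contains the constants. No non-zero member vanishes on an open set. Let $D_r$ be the image of $D$ under the contraction by the factor $1-r$ towards the centre of $S^m$. Reweighting $D_r$ gives a law with the same $P_N$. It is a regular mixture whose vertices are the $g_p$ at the corners of the contracted simplex.

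Now let $\alpha=b/a$ with $1\le b\le d$. Let $\mathcal P$ be the $d$-dimensional affine space of polynomials of degree at most $d$ that equal $1$ at $0$. For positive $u\in\mathcal P$, let $g[u]$ be the density proportional to $u^{1/\alpha}$. Affinely independent polynomials give $\alpha$-independent densities, and convex combinations of polynomials give their $\alpha$-mixtures.

Put $u_s=(1+sx)^b$. Choose positive $v_1,\dots,v_d\in\mathcal P$ such that the $v_j-1$ are linearly independent and $bx=\sum_jc_j(v_j-1)$ with all $c_j>0$. For $0\le r\le s\le\varepsilon$, the coordinates of $u_s-u_r$ in the basis $(v_j-u_r)_j$ are $(s-r)(c_j+O(\varepsilon))$. Fix $\varepsilon$ so small that they are non-negative with sum less than one. The simplex $\Delta_r=\operatorname{conv}(u_r,v_1,\dots,v_d)$ then contains the arc $\{u_s:r\le s\le\varepsilon\}$.

Let $P$ be the law of $g[u]$, where $u$ is drawn from the average of three laws:
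\begin{itemize}
\item the law of $u_s$, with $s$ uniform on $[0,\varepsilon]$;
\item the uniform law on $\{v_1,\dots,v_d\}$;
\item the uniform law on a closed ball in the interior of $\Delta_0$.
\end{itemize}
This is a regular mixture with simplex $\Delta_0$. Since $g[u_s]\propto(1+sx)^a$, the functions $s\mapsto\prod_{i\le N}g[u_s](x_i)$ span a finite-dimensional space of rational functions that contains the constants. For small $r>0$, we can therefore replace the uniform law of $s$ by a law with support $[r,\varepsilon]$ without changing $P_N$. The ball lies in $\Delta_r$ for small $r$. The result is a regular mixture in which the vertex $g[u_0]$ has been replaced by $g[u_r]$. \qed

\medskip
\noindent\textbf{Proof of Proposition \ref{rep}}: The two mixtures have the same support. Let their orders be $\alpha$ and $\alpha'$, and suppose that both are regular. By \eqref{add} and \eqref{can}, the support contains densities proportional to $g\,\Exp(s\tau)$ for all small $|s|$, where $g$ is fixed and $\tau$ is continuous and non-constant. If $\alpha'\ne0$, the $\alpha'$-th powers of these densities lie in a finite-dimensional space. So do the derivatives
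\[
\partial_s^n\,\Exp(s\tau)^{\alpha'}\big|_{s=0}=\tau^n\prod_{i=0}^{n-1}(\alpha'-i\alpha),\qquad n\ge1 .
\]
The powers of $\tau$ are linearly independent, so $\alpha'=i\alpha$ for an integer $i\ge1$. In particular $\alpha\ne0$, and by symmetry $\alpha$ is a positive integer multiple of $\alpha'$. Thus $\alpha=\alpha'$ unless both are zero, in which case they are also equal.

For equal orders we follow \cite{PGM}. By 3P, each vertex of either mixture is an $\alpha$-mixture of the vertices of the other. For $\alpha\ne0$, the cones generated by the $\alpha$-th powers of the two sets of vertices therefore coincide, and so do their extreme rays. For $\alpha=0$, the same holds for the convex hulls in $B^2(I)$ and their extreme points. So the vertices agree up to relabelling. Injectivity of $p\mapsto g_p$ then gives equality of the laws of the proportions. \qed

\medskip
Corollary~\ref{cor} follows from Theorem~\ref{main}(a) and Proposition~\ref{rep}, since $\Res_{m'}\subset\Res_m$ for $m'\le m$.

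\section{Proofs of Section \ref{sec:ml}}

The main task is to show that the derivative of $\omega\mapsto f_\omega$ is injective. Throughout, $W=\spn(1,t_1,\dots,t_d)$.

\subsection{Perturbations on an analytic piece}

\begin{lemma}\label{wronski}
Let $(K,t)$ be admissible and piecewise analytic of dimension $d$, let $\alpha\notin\Res_{d+1}$, and let $N\ge2d+1$. Let $\eta_\theta(x)$ be analytic in $x$ on each piece, with all $x$-derivatives jointly continuous in $(\theta,x)$. Let $\pi$ be a finite positive measure and $\sigma$ a finite signed measure on $K$. Suppose that
\begin{equation}\label{lin}
\int\prod_{i=1}^Nk_\theta(x_i)\Big\{\sigma(d\theta)+\sum_{i=1}^N\eta_\theta(x_i)\,\pi(d\theta)\Big\}=0\qquad\text{for all }x_1,\dots,x_N .
\end{equation}
Then, on each piece $J$, we have $(w_\theta\eta_\theta)|_J\in W|_J$ for $\pi$-almost every $\theta$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{wronski}}: Let $1,u_1,\dots,u_r$ be a basis of $W|_J$, so that $r\le d$. Fix $x_0$ in the interior of $J$. For smooth positive $g$, define
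\[
R(g)=g(x_0)^{r+1-\alpha}\operatorname{Wr}(1,u_1,\dots,u_r,\Log g)(x_0),
\]
where $\operatorname{Wr}$ is the Wronskian. It involves only the derivatives of $\Log g$ of orders $1\le n\le r+1$. Each $g^{-\alpha}(\Log g)^{(n)}$ is a polynomial of degree at most $n$ in the ratios $g^{(i)}/g$. Hence $R$ is a homogeneous polynomial of degree $r+1$ in $g(x_0),\dots,g^{(r+1)}(x_0)$. We can thus write $R(g)=L[g^{\otimes(r+1)}]$, where $L$ is a linear combination of partial derivatives evaluated at $(x_0,\dots,x_0)$.

Since $\Log k_\theta\in W$, we have $R(k_\theta)=0$. Moreover,
\[
\frac{d}{d\varepsilon}R\big(k_\theta(1+\varepsilon\eta_\theta)\big)\Big|_{\varepsilon=0}
=k_\theta(x_0)^{r+1-\alpha}\operatorname{Wr}(1,u_1,\dots,u_r,w_\theta\eta_\theta)(x_0)=:A(\theta).
\]
Apply $L$ to the first $r+1$ variables of \eqref{lin}. The term with $\sigma$ and the terms with $i>r+1$ contain the factor $R(k_\theta)$ and vanish. What remains is
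\[
\int A(\theta)\prod_{i>r+1}k_\theta(x_i)\,\pi(d\theta)=0 .
\]
At least $d$ variables are left, so Proposition~\ref{complete} gives $A=0$ almost everywhere. Let $x_0$ range over a countable dense set. For almost every $\theta$ the Wronskian then vanishes on all of $J$, which for analytic functions implies linear dependence. \qed

\subsection{Injectivity of the derivative}
Let $q$ be the density of the proportions. A dot denotes differentiation in a direction $\dot\omega=(\dot\alpha,\dot\ell,\dot\mu,\dot\Sigma)$. The derivative of $f_\omega$ is
\begin{equation}\label{der}
f'_\omega\dot\omega\,(x_1,\dots,x_N)=\mathbb E\Big[\prod_iG(x_i)\Big\{\frac{\dot q}{q}+\sum_i\big(\eta(x_i)-G(\eta)\big)\Big\}\Big].
\end{equation}
Here $\eta$ is the derivative of the logarithm of the unnormalised mixture:
\[
\eta(x)=\sum_j\beta_j(p,x)\,\dot\ell_j(x)+\dot\alpha\,\partial_\alpha\Big[\frac1\alpha\log\sum_jp_je^{\alpha\ell_j(x)}\Big],\qquad
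\beta_j(p,x)=\frac{p_je^{\alpha\ell_j(x)}}{\sum_ip_ie^{\alpha\ell_i(x)}} .
\]
The expression in square brackets in the last display is analytic across $\alpha=0$.

\begin{proposition}\label{inj}
Let the vertices be $\alpha$-independent, $\alpha\notin\Res_m$ and $N\ge2m-1$. If $\dot\ell$ is continuous with $\int_I\dot\ell=0$, and $f'_\omega\dot\omega=0$, then $\dot\omega=0$.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{inj}}: Adding constants to the $\ell_j$ only translates $\mu$. We may therefore replace the normalisation $\int_I\ell_j=0$ by $\ell_j(0)=0$ and use the coordinates \eqref{can}, in which $K$ is a simplex. Then
\[
\eta_\theta=\frac{y_\theta}{w_\theta}+\dot\alpha\,\rho(\theta\cdot t),\qquad \rho(z)=\partial_\alpha\log\Exp z,
\]
where $y_\theta=\dot\ell_mw_\theta+\theta\cdot\dot t$ is affine in $\theta$. Write $y_\theta=y_0+\sum_j\theta_jy_j$. The equation $f'_\omega\dot\omega=0$ is \eqref{lin}, with Lebesgue densities
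\[
\pi=q/Z^N,\qquad \sigma=(\dot q-Nq\dot Z/Z)/Z^N .
\]

Steps 1 to 3 show that $\dot\alpha=0$ and $y_0,\dots,y_d\in W$. These conclusions involve the path $(t,y_0,\dots,y_d)$ only through its affine hull. With $\pi$ and $\sigma$ held fixed, the left side of \eqref{lin} is analytic in $N$ points of that path. By Lemma~\ref{path}, we may assume in Steps 1 to 3 that the path is piecewise analytic.

\emph{Step 1: $\dot\alpha=0$.} Let $J$ be the first piece on which $t\not\equiv0$. By Lemma~\ref{wronski} and continuity, $y_\theta+\dot\alpha\,w_\theta\,\rho(\theta\cdot t)$ belongs to $W|_J$ for all $\theta\in K$. A direct computation gives
\[
\frac{d^2}{dz^2}\big[(1+\alpha z)\rho(z)\big]=-\frac1{1+\alpha z}.
\]
Differentiating twice in $\theta$, we get $\dot\alpha\,t_it_j/w_\theta\in W|_J$ for all $i,j$. If $\dot\alpha\ne0$, the space $W/w_\theta=\spn(1,t_1/w_\theta,\dots,t_d/w_\theta)$, restricted to $J$, is closed under multiplication. It contains a non-constant continuous function, because $t$ vanishes at the left endpoint of $J$ but not identically. The powers of that function are linearly independent, which is impossible in a finite-dimensional space.

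\emph{Step 2: integration by parts.} Let $y^*_\theta\in W$ be affine in $\theta$. Since $\nabla_\theta\log k_\theta=t/w_\theta$, there are a polynomial $a$ and a polynomial vector field $X$ such that
\begin{equation}\label{field}
y^*_\theta/w_\theta=a(\theta)+X(\theta)\cdot\nabla_\theta\log k_\theta .
\end{equation}
The ilr-normal density and its derivatives vanish on $\partial K$, and $Z$ is smooth and positive on $K$. Integrating by parts, we see that \eqref{lin} remains true when $y$ is replaced by $y-y^*$ and $\sigma$ by the integrable function $\sigma+Na\pi-\operatorname{div}(X\pi)$.

\emph{Step 3: joining the pieces.} We show by induction that $y_0,\dots,y_d$ agree with members of $W$ on the union $J'$ of the first pieces. This is trivial for $J'=\{0\}$. Let $J$ be the next piece. By Step 2, we may assume that all $y_j$ vanish on $J'$.

Split $t=(t',t'')$ as in Section~\ref{fibres}, and take $x_1,\dots,x_r\in J'$ in \eqref{lin}. At these points $\eta_\theta=0$, and $k_\theta$ depends only on $\theta'$. Proposition~\ref{complete} for $t'$ on $J'$, Fubini's theorem and continuity then show that \eqref{lin} holds on almost every fibre, with the remaining $N-r\ge2(d-r)+1$ variables. Apply Lemma~\ref{wronski} to the fibre family \eqref{fib}, whose weight function is $w_\theta/w_\xi$. For almost every $\theta$, it gives
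\[
y_\theta|_J\in\spn(w_\xi,t'')|_J .
\]
At the left endpoint of $J$, both $y_\theta$ and $t''$ vanish, while $w_\xi>0$. Hence $y_\theta|_J\in\spn(t'')|_J$. As $y_\theta$ is affine in $\theta$, the same holds for each $y_j$. Since $t''=0$ on $J'$, this completes the induction.

\emph{Step 4: the corners do not move.} Return to the original path, and apply Step 2 with $y^*=y$. Proposition~\ref{complete} gives $\sigma+Na\pi-\operatorname{div}(X\pi)=0$. Dividing by $\pi$, we obtain
\begin{equation}\label{bd}
X\cdot\nabla\log q=\dot q/q+O(1)\qquad\text{in the interior of }K .
\end{equation}
Approach a relative interior point of the facet $\{p_j=0\}$, with $p_j=\varepsilon\to0$. Then $\psi(p)=v\log\varepsilon+O(1)$ for some $v\ne0$, and
\[
\log q=-\tfrac12(\psi(p)-\mu)^\top\Sigma^{-1}(\psi(p)-\mu)-\sum_i\log p_i+\text{const}.
\]
The left side of \eqref{bd} is therefore
\[
(X\cdot\nabla p_j)\,\frac{|\log\varepsilon|}{\varepsilon}\,\big(v^\top\Sigma^{-1}v+o(1)\big)+O(|\log\varepsilon|).
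\]
The right side is $O(\log^2\varepsilon)$, because $\dot q/q$ is a quadratic polynomial in $\psi(p)$. So $X\cdot\nabla p_j=0$ on that facet. Being tangent to every facet, $X$ vanishes at the corners of $K$.

At the $j$-th corner $\eta_\theta=\dot\ell_j$, which is then constant by \eqref{field}, and zero by the normalisation. Hence $\eta=0$ and $\dot Z=0$. Proposition~\ref{complete} now gives $\dot q=0$, that is, $\dot\mu=0$ and $\dot\Sigma=0$. \qed

\subsection{Stability and rates}
Formula \eqref{der} defines a bounded operator from directions with $\dot\ell\in L_0^2(I)^m$ to $L^2(I^N)$. Its coefficients are continuous functions, and they are Lipschitz in $\omega$ for the uniform norm on bounded sets where $\Sigma$ is bounded below. On such sets,
\begin{equation}\label{smooth}
\|f'_{\omega'}-f'_\omega\|_{2\to2}\le C\|\omega'-\omega\|_\infty,\qquad
\|f_{\omega'}-f_\omega-f'_\omega(\omega'-\omega)\|_2\le C\|\omega'-\omega\|_\infty\|\omega'-\omega\|_2 .
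\end{equation}
Similarly, $\omega\mapsto f_\omega$ is Lipschitz for both norms, and $f_\omega$ is bounded above and away from zero.

\begin{lemma}\label{below}
There is $c>0$ such that $\|f'_\omega\dot\omega\|_2\ge c\|\dot\omega\|_2$ for all $\dot\omega$ and all $\omega$ in a $\|\cdot\|_\infty$-neighbourhood of $\mathcal A_0$ and its relabellings.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{below}}: By \eqref{smooth} and compactness, it suffices to treat one $\omega\in\mathcal A_0$. Define
\[
b(x_1,\dots,x_N)=\mathbb E\Big[\beta(\boldsymbol p,x_1)\prod_iG(x_i)\Big]\in\R^m,\qquad B(x_1)=\int bb^\top\,dx_2\cdots dx_N .
\]
The continuous matrix $B$ is positive definite. Indeed, if $v^\top B(x_1)v=0$, Proposition~\ref{complete} gives $v\cdot\beta(p,x_1)=0$ for all $p$. Taking $p$ at the corners gives $v=0$.

Multiply \eqref{der} by $b$ and integrate over $x_2,\dots,x_N$. The result is $B\dot\ell+\mathcal K\dot\omega$, where $\mathcal K$ is the sum of an integral operator with continuous kernel and an operator of finite rank. Thus $\mathcal K$ is compact, and its range consists of continuous functions.

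Suppose that $\|\dot\omega_n\|_2=1$ and $f'_\omega\dot\omega_n\to0$. Along a subsequence, $\dot\omega_n$ converges weakly to some $\dot\omega$, and $\dot\ell_n\to-B^{-1}\mathcal K\dot\omega$ in $L^2$. So $\|\dot\omega\|_2=1$, the function $\dot\ell$ is continuous, and $f'_\omega\dot\omega=0$. This contradicts Proposition~\ref{inj}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{rate}}: (a) Otherwise there are $\omega_n\in\mathcal A_0$ and $\omega_n'\in\mathcal A$ with $\|f_{\omega_n}-f_{\omega'_n}\|_2=o(\delta(\omega_n,\omega'_n))$. Along a subsequence both converge uniformly, and the limits have the same $f$. By Corollary~\ref{cor}, the limits agree up to relabelling. After relabelling, $\|\omega_n-\omega'_n\|_\infty\to0$. Then \eqref{smooth} and Lemma~\ref{below} give $\|f_{\omega_n}-f_{\omega'_n}\|_2\ge(c-o(1))\|\omega_n-\omega'_n\|_2$, a contradiction.

(b) H\"older balls have uniform metric entropy $O(\varepsilon^{-1/s})$. The class $\{f_\omega:\omega\in\mathcal A\}$ therefore has Hellinger bracketing entropy of at most the same order. For such a class, \cite[Theorem 1]{WS} shows that the Hellinger error of the maximum likelihood estimator exceeds $\varepsilon$ with probability at most $4e^{-cn\varepsilon^2}$, whenever $\varepsilon\ge Cn^{-s/(2s+1)}$. The densities are uniformly bounded, so the Hellinger distance controls the $L^2$ distance. Integrate the tail bound and apply (a).

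(c) We use the one-step construction with sample splitting \cite{BKRW}. Compute $\hat\omega$ from the first half of the units. Let $\chi\in L^2(I^N)$ be the function of least norm such that $\langle\chi,f'_{\hat\omega}\dot\omega\rangle=\dot\alpha$ for all $\dot\omega$, and put $\chi=0$ if there is none. Let $\bar\chi$ be its average over the second half of the units, and set
\[
\tilde\alpha=\hat\alpha+\bar\chi-\langle\chi,f_{\hat\omega}\rangle .
\]
Relabel $\omega$ so that it is closest to $\hat\omega$. Since $s\ge1$, the functions $\ell_j$ are uniformly Lipschitz, and hence $\|\hat\omega-\omega\|_\infty\le C\|\hat\omega-\omega\|_2^{2/3}$. By (b), Lemma~\ref{below} applies at $\hat\omega$ with probability tending to one. In that event $\chi$ exists and $\|\chi\|_2\le1/c$, by the Riesz theorem.

Given the first half, $\tilde\alpha$ then has variance $O(1/n)$. By \eqref{smooth} and (b), its bias is
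\[
\big\langle\chi,\ f_\omega-f_{\hat\omega}-f'_{\hat\omega}(\omega-\hat\omega)\big\rangle=O\big(\|\hat\omega-\omega\|_2^{5/3}\big)=O_P(n^{-5/9}).
\]
All these bounds are uniform over $\mathcal A_0$.

(d) The Kullback--Leibler divergence between $f_\omega$ and $f_{\omega'}$ is at most $C\|\omega-\omega'\|_2^2$. Moving $\alpha$ by $cn^{-1/2}$ from the centre of the ball gives the bound for $\alpha$, by the two-point method.

For the vertices, add to $\ell_1$ all signed sums of $L=\lceil n^{1/(2s+1)}\rceil$ smooth bumps with disjoint supports, mean zero, width $1/L$ and height $cL^{-s}$. For small $c$, these parameters stay in the ball, and relabelling does not reduce the distances between their vertices. Changing one sign changes $\ell_1$ by a squared $L^2$ distance of order $c^2L^{-2s-1}$. It therefore changes the law of the whole sample by a divergence $O(c^2)$. Assouad's lemma \cite[Theorem 2.12]{Tsy} bounds the minimax squared risk from below by a multiple of $L^{-2s}$, which is of order $n^{-2s/(2s+1)}$. \qed

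\end{document}
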